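\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vmargin=3cm,hmargin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CC}{\mathcal{C}}

\title{Exponentially Long Orbits in Wide Recurrent Sign Networks\\ with Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that is fed its own binary output must eventually repeat a state. For chaotic networks with random weights, this has long been predicted to take exponential time, but the prediction rests on an annealed approximation. We prove it for deep sign networks of polynomial width. For every $\epsilon>0$ there is a $C$ such that, with $n$ state bits, Gaussian weights, width $n^C$ and depth $C\log n$, the probability that an orbit closes or that two orbits meet within $T$ steps is at most $n^CT^{2+\epsilon}2^{-n}$. Orbits therefore last for $2^{(1/2-\epsilon)n}$ steps, nearly as long as those of a uniformly random map. The same holds when the network generates a sequence from a sliding window. The case without hidden layers remains open.
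\end{abstract}

\section{Introduction}

This paper asks for how long a typical recurrent neural network keeps producing new states, and for how long it remembers where it started. Here a recurrent network is a map $F$ from $\Omega=\{-1,1\}^n$ to itself, computed by a neural net and applied over and over. Typical means that the weights are drawn once from a Gaussian distribution, as is done before training, and are then kept fixed. Since $\Omega$ is finite, the orbit $\omega,F(\omega),F^2(\omega),\ldots$ eventually runs into itself. Two orbits may also run into each other, and the difference between their starting points is then lost.

If $F$ is uniform among all maps on $\Omega$, then by the birthday problem both events take about $2^{n/2}$ steps. This \emph{random map model} \cite{DF} is the standard picture of a chaotic network. The corresponding question for random neural networks goes back to Amari \cite{Amari}. Simulations \cite{GRY,Nutzel} and calculations \cite{BP,TH}, made for the network $F(x)=\sign(Wx)$, indicate that orbits are exponentially long there as well. The calculations use the \emph{annealed} approximation, in which the weights are treated as if they were drawn anew at each step. The actual dynamics, with fixed weights, is called \emph{quenched}.

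Much less is known without this approximation. Mean field limits have been proved for a fixed number of steps \cite{MS,Yang}, and the expected number of cycles of a fixed length has been computed \cite{Hwang}. For the related approximate message passing iterations, Gaussian conditioning reaches a number of steps slightly below the dimension \cite{LW}. There is a reason why such arguments stop. Every step reveals something about the weights, and a network of polynomial size has only polynomially many bits to reveal, since it can compute only $2^{\mathrm{poly}(n)}$ different maps. To our knowledge, no superpolynomial lower bound on the length of a typical orbit has been proved for any sign network of polynomial size with independent Gaussian weights. So the problem is
\[\mbox{Can a random network of polynomial size be shown to have exponentially long orbits?}\]

\smallskip

We answer this for the following networks. Let $r$ be a divisor of $n$. For $x\in\Omega$ and $a\in\{-1,1\}^r$, let $x\circ a=(x(r+1),\ldots,x(n),a(1),\ldots,a(r))$. Given a width $N$ and a depth $D$, put
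\begin{equation}\label{eq:hidden}
x^{(0)}=(x,1),\qquad x^{(l)}=\sign(W_lx^{(l-1)}),\ \ l=1,\ldots,D,\qquad \varphi(x)=x^{(D)}/\sqrt N,
\end{equation}
and
\begin{equation}\label{eq:map}
F(x)=x\circ\sign(V\varphi(x)).
\end{equation}
The matrix $W_1$ is $N\times(n+1)$, the other $W_l$ are $N\times N$, the matrix $V$ is $r\times N$, and all entries are independent standard normal. The vector $\varphi(x)$ is called the features of $x$ and $V$ is called the readout. For $r=n$ the output replaces the whole state. For $r<n$ the network is autoregressive: it reads the last $n$ bits of a sequence and appends $r$ new ones, as in greedy text generation or in the bit generator of \cite{EKKK}.

We show that if $N\ge n^C$ and $C\log n\le D\le 2^n$, where $C$ depends only on $\epsilon$, then for random starting points
\[\Pb(\mbox{an orbit closes or two orbits meet within $T$ steps})\le n^C\,T^{2+\epsilon}\,2^{-n}.\]
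For a uniformly random map the probability is of order $T^22^{-n}$ when $T\le 2^{n/2}$. The result has two limitations. The proof needs wide hidden layers, so it does not cover the network $\sign(Wx)$ itself. It also bounds the time to the first repetition, which is the transient plus the period, and says nothing about the period alone.

\smallskip

The closest rigorous work that we know of concerns hashing. Chen, Jin, Williams and Wu \cite{CJWW} and Lyu and Zhu \cite{LZ} construct maps with short descriptions whose orbits can be analysed up to the birthday time. Their maps are assembled from many levels of limited independence, each designed to send the orbit to a fresh random point. A neural network has no such design. We find the levels in the successive digits of its weights, and these can only alter output bits that were close to a tie.

Several other ideas are borrowed. Randomness can be reused because the state is too small to remember much of it, as in the generator of Nisan and Zuckerman \cite{NZ}. We deal with all starting states at once by estimating a high moment, as in the multi-instance method of cryptography; see e.g.\ \cite{CGLQ}. Sums of Gaussians with geometrically decreasing weights are used for derandomisation in \cite{Kane}. The hidden layers are analysed through the Markov chain of disagreements between two inputs, as in \cite{JSZ}.

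\smallskip

The remaining sections contain the following.
\begin{itemize}
\item[] {\bf Section \ref{sec:levels}:} A sequence of Markov chains that leads from the annealed to the quenched dynamics, and a comparison between nearly orthogonal and independent Gaussians.
\item[] {\bf Section \ref{sec:readout}:} The main estimate. It holds for any feature map that sends distinct states to nearly orthogonal vectors, and uses only the randomness of the readout.
\item[] {\bf Section \ref{sec:deep}:} Deep sign networks have such features. This gives the bound above, and shows that only $O(\log(nT))$ bits of the initial state are lost in $T$ steps.
\end{itemize}
Some open problems are collected in Section \ref{sec:open}.

\section{Annealed, quenched and intermediate dynamics}\label{sec:levels}

\begin{definition}
A map $\varphi$ from $\Omega$ to the unit sphere of a Euclidean space is \textbf{$\theta$-orthogonal} if $|\langle\varphi(x),\varphi(y)\rangle|\le\theta$ for all $x\ne y$.
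\end{definition}

\begin{definition}
A pair $(\omega,\omega')$ of starting states is \textbf{admissible} if $\omega$ and $\omega'$ are uniform and independent of each other and of the weights, or if $r=n$ and they are fixed and distinct. The \textbf{collision event} $\CC_T$ is the event that the $2T+2$ states $F^t(\omega),F^t(\omega')$, $0\le t\le T$, are not all distinct.
\end{definition}

In this section and the next, $A\ge3$ is a fixed integer, $n$ is sufficiently large in terms of $A$, and $(\omega,\omega')$ is admissible. We use the following parameters, none of which has been optimised:
\begin{equation}\label{eq:par}
M=n^A,\quad B=2n^2,\quad Q=5n^7,\quad \ell=5n^2M,\quad m=2n^2\ell Q=50n^{11}M,\quad \beta=\frac1{32mQ}.
\end{equation}
The map $\varphi$ is non-random and $\theta$-orthogonal with $\theta=n^{-26}M^{-2}$, and $F$ is given by (\ref{eq:map}). Fix $1\le T\le2^n$ and let $S\ge0$ be the least integer with $M^S\ge T$. Then $S\le n$ and $M^S\le MT$. We write $\gamma$ and $\Phi$ for the standard normal density and distribution function.

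\smallskip

The readout will be revealed with increasing precision. Put $\delta_k=M^{-k}$ for $0\le k\le S$, put $\delta_{S+1}=0$, and let $\sigma_k=(\delta_{k-1}^2-\delta_k^2)^{1/2}$. We may write $V=\sum_{k=1}^{S+1}\sigma_kV_k$, where the $V_k$ are independent copies of $V$. Let $\CF_k$ be the $\sigma$-algebra generated by $V_1,\ldots,V_k$. For $x\in\Omega$ and $1\le i\le r$, define
\[w_k(x,i)=(V_k\varphi(x))(i),\qquad h_k(x,i)=\sum_{l=1}^k\sigma_lw_l(x,i).\]
Thus $h_0=0$, and the output bits of the network are the signs of $h_{S+1}$.

The pair $(x,i)$ is \textbf{$k$-open} if $|h_l(x,i)|\le n\delta_l$ for all $0\le l\le k$. The state $x$ is $k$-open if $(x,i)$ is $k$-open for some $i$. Everything is $(-1)$-open and $0$-open, and what is $k$-open is also $(k-1)$-open. Let $a(x,i)$ be the sign of $h_l(x,i)$ for the first $l$ such that $|h_l(x,i)|>n\delta_l$. Such an $l\le S+1$ exists almost surely. Put
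\[q_k(x,i)=\Pb(a(x,i)=1\mid\CF_k).\]

\begin{definition}
Given $\CF_k$, a \textbf{$k$-walk} is the Markov chain on $\Omega$ that moves from $x$ to $x\circ b$, where the bits $b(i)$ are drawn independently at every step and $b(i)=1$ with probability $q_k(x,i)$.
\end{definition}

The $0$-walk appends fair coin flips, so it is the annealed dynamics. By part (iii) of the next lemma, the $(S+1)$-walk is the quenched dynamics with overwhelming probability.

\begin{lemma}\label{lem:q}
The following statements hold.
\begin{itemize}
\item[(i)] The number $q_k(x,i)$ is a function of $w_1(x,i),\ldots,w_k(x,i)$, and it is $0$ or $1$ if $(x,i)$ is not $k$-open. Averaging $q_{k+1}(x,i)$ over a standard normal value of $w_{k+1}(x,i)$ gives $q_k(x,i)$.
\item[(ii)] If $k\le S$ and $(x,i)$ is $k$-open, then $|q_k(x,i)-\Phi(h_k(x,i)/\delta_k)|\le\Phi(-n)$.
\item[(iii)] With probability at least $1-n2^n\Phi(-n)$, we have $F(x)=x\circ a(x,\cdot)$ for all $x$.
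\end{itemize}
\end{lemma}

\begin{proof}
For fixed $(x,i)$, the variables $w_l(x,i)$, $l>k$, are independent standard normal and independent of $\CF_k$. This gives (i). Given $\CF_l$, the difference $h_{S+1}(x,i)-h_l(x,i)$ is $N(0,\delta_l^2)$. Apply this at the level $l$ that defines $a(x,i)$. It shows that $a(x,i)$ differs from $\sign\, h_{S+1}(x,i)$ with conditional probability at most $\Phi(-n)$. Both (ii) and (iii) follow.
\end{proof}

Now fix $k\le S$ and condition on $\CF_k$. By (i), a $(k+1)$-walk can be generated by \emph{reading} the vector $w_{k+1}(x,\cdot)$ only at the $k$-open states $x$ that it visits. We will consider three ways to answer these requests.
\begin{itemize}
\item \emph{True answers} are the actual values of $w_{k+1}$.
\item \emph{Independent answers} are i.i.d.\ $N(0,I_r)$ vectors, one for each state. A state that is read twice gets the same answer.
\item \emph{Fresh answers} are i.i.d.\ $N(0,I_r)$ vectors, one for each request.
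\end{itemize}
With fresh answers, a $(k+1)$-walk is exactly a $k$-walk, again by (i). Independent and fresh answers can be coupled so that they agree until some state is read for the second time. To compare true and independent answers, let $\CG_k$ be the event that $|w_k(x,i)|\le n/2$ for all $x$ and $i$. A union bound gives $\Pb(\CG_k^c)\le e^{-n^2/10}$.

\begin{lemma}\label{lem:compare}
Condition on $\CF_k$. Consider a randomised procedure that adaptively reads at most $m$ states, and an event $E$ determined by its own randomness and the answers. Then
\[\Pb_{\mathrm{true}}(E\cap\CG_{k+1})\le2\,\Pb_{\mathrm{ind}}(E).\]
\end{lemma}

\begin{proof}
We may fix the randomness of the procedure and assume that it reads exactly $m$ distinct states. A sequence of answers then determines the states $x_1,\ldots,x_m$ that are read. Its density under true answers is the joint density of $w_{k+1}(x_1,\cdot),\ldots,w_{k+1}(x_m,\cdot)$ for these states. The $r$ coordinates are independent, and each has covariance matrix $\Sigma=(\langle\varphi(x_j),\varphi(x_{j'})\rangle)_{j,j'}$. The eigenvalues of $\Sigma$ lie in $[1-\eta,1+\eta]$, where $\eta=m\theta\le1/2$. At a point $v\in[-n/2,n/2]^m$, the ratio of the $N(0,\Sigma)$ density to the $N(0,I_m)$ density is therefore at most
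\[(1-\eta)^{-m/2}e^{\eta|v|^2/2}\le e^{\eta mn^2}.\]
The product over the $r\le n$ coordinates is at most $e^{m^2\theta n^3}=e^{2500/n}\le2$.
\end{proof}

\section{Gaussian readouts of nearly orthogonal features}\label{sec:readout}

Used directly, Lemma \ref{lem:compare} controls only polynomially many steps of an orbit. The following theorem extends this to exponentially many.

\begin{theorem}\label{th:main}
Let $A\ge3$ be an integer and let $n$ be sufficiently large in terms of $A$. Let $\varphi$ be $n^{-2A-26}$-orthogonal, let $V$ have independent standard normal entries and define $F$ by (\ref{eq:map}). Then for every admissible pair and every $T\ge1$,
\[\Pb(\CC_T)\le n^{3A+60}\,T^{2+24/A}\,2^{-n}.\]
\end{theorem}

\noindent{\bf Remark.} If $r=n$ and the vectors $\varphi(x)$ are orthonormal, then $F$ is a uniformly random map. Hence the exponent of $T$ cannot be made smaller than $2$.

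\smallskip

The plan is as follows. A $k$-walk makes a random choice roughly once in $M^k$ steps. We show by induction on $k$ that, from every starting state, a $k$-walk that has behaved well for a while is unlikely to hit any given state or to start behaving badly. On its own time scale, a $(k+1)$-walk reads only polynomially many states. So we can run $n^2$ such walks from the same state and still use Lemma \ref{lem:compare}. As long as a walk reads new states, it is a $k$-walk and the induction hypothesis applies. This bounds a moment of order $n^2$, which pays for a union bound over the starting state.

The difficulty is that the $n^2$ walks begin by reading the same states. They have to be separated by their own remaining randomness, and they must not merge again afterwards. The induction therefore also keeps track of pairs of walks that have just parted.

\subsection{Windows, forks and risk}

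Let $0\le k\le S$ and put $T_k=n^5M^k$. The \textbf{$k$-window} number $j\ge0$ of a walk $X$ is the sequence $X_t$, $jT_k\le t<(j+1)T_k$. A $(k+1)$-window consists of $M$ consecutive $k$-windows, which we call its subwindows. Let $\gamma_k(v)=\gamma(v/\delta_k)/\delta_k$ and
\[U_k=\{j\delta_l:\ j\in\mathbf Z,\ |j|\le n,\ k\le l\le S\}.\]

\begin{definition}
A $k$-window is \textbf{regular} if for every $u\in U_k$,
\begin{equation}\label{eq:regular}
\Big|\frac1{rT_k}\sum_{(t,i)}\gamma_k\big(h_k(X_t,i)-u\big)-\gamma(u)\Big|\le\frac k{10n}.
\end{equation}
The sum is over the times $t$ of the window and those $i$ for which $(X_t,i)$ is $(k-1)$-open.
\end{definition}

Every $0$-window is regular. Regularity ensures that a window contains neither too many nor too few random choices. Write $\lambda_k(x)=\max_i2q_k(x,i)(1-q_k(x,i))$.

\begin{lemma}\label{lem:regular}
In a regular $k$-window, $(X_t,i)$ is $k$-open for at most $Q$ choices of $(t,i)$, and $\sum_t\lambda_k(X_t)\ge n^2$. In particular the window contains a $k$-open state.
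\end{lemma}

\begin{proof}
For a $k$-open pair, $h_k$ is within $\delta_k/2$ of $u=j\delta_k$ for some integer $|j|\le n$. The pair then contributes at least $1/(3\delta_k)$ to the sum in (\ref{eq:regular}) for this $u$. Each of these $2n+1$ sums is at most $rT_k/2$. So the number of $k$-open pairs is at most $\frac32(2n+1)rn^5\le Q$.

For $u=0$ the sum is at least $0.29\,rT_k$. A term that is not $k$-open is at most $\gamma(n)M2^n\le0.01$. Hence the sum of $\gamma(h_k/\delta_k)$ over the $k$-open pairs is at least $rn^5/4$. The standard bound on the Mills ratio gives $2\Phi(v)\Phi(-v)\ge\Phi(-|v|)\ge\gamma(v)/(1+|v|)$. Together with Lemma \ref{lem:q}(ii), this yields
\[\sum_t\lambda_k(X_t)\ge\frac1r\Big(\frac{rn^5}{4(n+1)}-2Q\Phi(-n)\Big)\ge n^2.\qedhere\]
\end{proof}

\begin{definition}
A \textbf{$k$-fork} from $x$ is a pair of walks $(X,X')$, each $B+1$ $k$-windows long, generated as follows. Let $X$ be a $k$-walk from $x$ and let $J$ be independent and uniform on $\{1,\ldots,Q\}$. List in lexicographic order the $(t,i)$ with $t<T_k$ for which $(X_t,i)$ is $k$-open. If the list has a $J$th entry $(s,i)$, draw bit $i$ of the step from time $s$ to time $s+1$ a second time, independently.

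If the new bit differs from the old one, the fork \textbf{splits}. In that case $X'$ agrees with $X$ up to time $s$, makes the next step with the new bit $i$ and the same other bits, and then continues as an independent $k$-walk. In all other cases $X'=X$.
\end{definition}

Note that $X'$ is also a $k$-walk. The \emph{nodes} of the fork are all time points of $X$ together with, if it splits, the time points $t>s$ of $X'$. A \emph{repetition} in a $k$-fork means that two different nodes carry the same $(k-1)$-open state. The next two notions are defined together, by recursion on $k$. Conditions on subwindows are void for $k=0$.

\begin{definition}
A $k$-fork \textbf{fails} if it has a repetition, or if $k$-window $0$ of $X$ is not regular, or if a subwindow of this window is not good. The \textbf{risk} $\rho_k(x)$ is the probability, given $\CF_k$, that a $k$-fork from $x$ fails. A $k$-window is \textbf{good} if it is regular, all its subwindows are good, and its first state $x$ has $\rho_k(x)\le\beta$.
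\end{definition}

Whether a given sequence of states is a good $k$-window is determined by $\CF_k$. Write $\Pb_z$ and $\E_z$ for a $k$-walk from $z$, given $\CF_k$. By considering the cases $\rho_k(z)>\beta$ and $\rho_k(z)\le\beta$, we see that
\begin{equation}\label{eq:notgood}
\Pb_z(\mbox{$k$-window $0$ is not good})\le\rho_k(z)/\beta.
\end{equation}
We also need a risk for two starting points. Run independent $k$-walks from $z$ and $z'$ for $B+1$ $k$-windows, and regard all their time points as nodes. Let $\rho_k(z,z')$ be the probability, given $\CF_k$, of a repetition.

The next lemma says that a walk from a state of low risk has a fair chance of avoiding everything that has been read so far.

\begin{lemma}\label{lem:escape}
Let $k<S$ and condition on $\CF_{k+1}$. Assume that $\rho_{k+1}(x)\le\beta$ and let $\CY$ be a set of at most $m$ states, all $k$-open. For a $(k+1)$-walk from $x$, the following event has probability at most $1/2$: $(k+1)$-window $0$ is regular, and $(k+1)$-window $1$ contains a $k$-open state that lies in $\CY$ or has occurred earlier in the walk.
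\end{lemma}

\begin{proof}
Define a random vector $Z\in\mathbf R^{\CY}$ as follows. If window $0$ is regular and window $1$ meets $\CY$, let $Z$ be the coordinate vector of the first state of $\CY$ in window $1$. Otherwise let $Z=0$. Then $\Pb(Z\ne0)\le\sqrt m\,|\E Z|$. Put $f_t=\E[Z\mid X_0,\ldots,X_t]$.

At time $t$, let $i_t$ be the first index that attains $\lambda_t:=\lambda_{k+1}(X_t)$, and put $q=q_{k+1}(X_t,i_t)$. Draw the other bits of the step first, and let $f_t^\pm$ be the values of $f_{t+1}$ that result from the two values of bit $i_t$. By Jensen's inequality,
\[|f_t|^2\le\E\big[q^2|f_t^+|^2+(1-q)^2|f_t^-|^2+\lambda_t\langle f_t^+,f_t^-\rangle\,\big|\,X_0,\ldots,X_t\big].\]
Let $L_t\le1$ be the product, over $s<t$, of the probabilities of the values actually taken by the bits $i_s$. Iterating the inequality gives
\begin{equation}\label{eq:iterate}
|\E Z|^2\le\E\big[L_{T_{k+1}}|f_{T_{k+1}}|^2\big]+\sum_{t<T_{k+1}}\E\big[\lambda_t\langle f_t^+,f_t^-\rangle\big].
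\end{equation}

Since $q^2+(1-q)^2=1-\lambda_t$, the process $L_t/\prod_{s<t}(1-\lambda_s)$ is a martingale with mean one. We have $|f_{T_{k+1}}|\le1$, and $f_{T_{k+1}}=0$ unless window $0$ is regular. In that case $\prod_{s<T_{k+1}}(1-\lambda_s)\le e^{-n^2}$ by Lemma \ref{lem:regular}. So the first term in (\ref{eq:iterate}) is at most $e^{-n^2}$.

Term $t$ of the sum is the probability that redrawing the bit $(t,i_t)$ causes a split, after which the two walks produce the same nonzero $Z$. On this event there is a repetition. Moreover, by Lemma \ref{lem:regular}, $(t,i_t)$ is among the first $Q$ entries of the list, so a fork selects it with probability $1/Q$. The sum is thus at most $Q\rho_{k+1}(x)\le1/(32m)$.

It follows that $\Pb(Z\ne0)\le1/4$. The probability that the walk itself repeats a $k$-open state within two windows is at most $\rho_{k+1}(x)\le1/4$.
\end{proof}

\subsection{From one level to the next}

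Put
\[p_k=n^{15}(n^{24}M^2)^k\,2^{-n},\qquad e_k(z,j)=\E_z\big[\rho_k(X_{jT_k});\ \mbox{$k$-windows $0,\ldots,j-1$ are good}\big].\]
Let $\CH_k\in\CF_k$ be the event that for all $z,y\in\Omega$,
\begin{equation}\label{eq:H}
e_k(z,B)\le p_k,\qquad\Pb_z(\mbox{$k$-windows $0,\ldots,B-1$ are good and $k$-window $B$ contains $y$})\le p_k.
\end{equation}
By the Markov property, (\ref{eq:H}) then also holds with any $j\ge B$ in place of $B$.

We first work out what $\CH_k$ implies when answers are fresh. Let $k<S$. An \emph{excursion from $z$} is a $(k+1)$-walk from $z$, run for $d\le B$ $(k+1)$-windows and followed by a $(k+1)$-fork from the state reached. We view it as two walks $X,X'$ with a common initial part, whose nodes are counted once, and we put $z'=z$. An \emph{excursion from $(z,z')$} consists of two independent $(k+1)$-walks from $z$ and $z'$, each $B+1$ $(k+1)$-windows long. In either case each walk has at most $\ell$ $k$-windows.

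With fresh answers, one for each node that carries a $k$-open state, both $X$ and $X'$ are $k$-walks, and they evolve independently after a split. The selection of the bit to redraw and the regularity of $(k+1)$-windows are then determined from the fresh answers.

Given an integer $j_0$ and a set $\CY\subseteq\Omega$, call a $k$-window \emph{late} if its number is at least $j_0$. An \emph{accident} is any of the following events.
\begin{itemize}
\item[(a)] A late $k$-window of $X$ or $X'$ is not good.
\item[(b)] A late $k$-window of $X$ or $X'$ meets $\CY$.
\item[(c)] A node in a late $k$-window carries the same $k$-open state as another node at the same or an earlier time.
\item[(d)] The excursion has a fork, and the first $(k+1)$-window of $X$ in the fork is not regular.
\end{itemize}

\begin{lemma}\label{lem:accident}
Condition on $\CF_k$, assume $\CH_k$, and consider an excursion with fresh answers. Assume either that $j_0=0$ and $\CY=\emptyset$, or that the excursion has a fork, $d\ge1$, $j_0=M$ and $|\CY|\le m+1$. Then the probability that the first $j_0$ $k$-windows are good and an accident occurs is at most
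\begin{equation}\label{eq:accident}
\frac2\beta\sum_{j=\max(j_0-B,0)}^{\ell-1}\big(e_k(z,j)+e_k(z',j)\big)+n^{14}M^2p_k+\rho_k(z,z').
\end{equation}
The last term is present only for an excursion from $(z,z')$.
\end{lemma}

\begin{proof}
Let $\Lambda$ denote the sum over $j$ in (\ref{eq:accident}). Applying (\ref{eq:notgood}) to the first $k$-window of each walk that is not good, we find that (a) contributes at most $\Lambda/\beta$. For the other accidents we may therefore restrict to the event that all $k$-windows of both walks are good. Each walk then visits at most $\ell Q$ states that are $k$-open. Since $M\ge B$, (\ref{eq:H}) shows that (b) contributes at most $2\ell(m+1)p_k$.

\smallskip

For (c), let the later of the two nodes lie in $k$-window $j\ge j_0$. Suppose first that both nodes are on the same walk, and that the earlier one is in $k$-window $j'$.
\begin{itemize}
\item If $j'\ge j-B$, the walk repeats a $k$-open state within the $B+1$ windows starting from number $j'$. A $k$-fork whose first walk does this fails. Summing over $j'\ge j_0-B$ gives a contribution of at most $\Lambda$.
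\item If $j'<j-B$, condition on the walk up to time $(j-B)T_k$. Apply (\ref{eq:H}) to each of the at most $\ell Q$ $k$-open states in the earlier windows. The contribution is at most $2\ell^2Qp_k$.
\end{itemize}
Otherwise the nodes are on different walks, after a split at a time $s$ in some $k$-window $j''\ge j_0$. For an excursion from $(z,z')$, put $j''=0$.
\begin{itemize}
\item If $j>j''+B$, condition on the walk that carries the later node up to time $(j-B)T_k$, and on the whole of the other walk. Any split has taken place by this time, so the former walk continues as a $k$-walk. Apply (\ref{eq:H}) to each $k$-open state of the other walk. The contribution is at most $2\ell^2Qp_k$.
\item If $j\le j''+B$ and the excursion is from $(z,z')$, the contribution is at most $\rho_k(z,z')$.
\item If $j\le j''+B$ and there is a fork, sum over the position $(s,i)$ of the split and drop the requirement that the $(k+1)$-fork selects this position. It is one of the first $Q$ $k$-open positions of window $j''$. Given $X_0,\ldots,X_s$ and the other bits of the step, each of the two ways to split there has probability
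\[\E[q_{k+1}(1-q_{k+1})]\le q_k(1-q_k),\]
by Lemma \ref{lem:q}(i) and concavity. The right hand side is the corresponding probability in a $k$-fork from $X_{j''T_k}$ that has selected $(s,i)$, which it does with probability $1/Q$. After the split the walks have the same law as in that $k$-fork, and our event makes it fail. The contribution is at most $Q\sum_{j''}e_k(z,j'')\le Q\Lambda$.
\end{itemize}

For (d), fix $u\in U_{k+1}\subseteq U_k$. Go through the $k$-open positions $(t,i)$ of the $(k+1)$-window in order, and put
\[\xi_{t,i}=\delta_{k+1}\gamma_{k+1}\big(h_k(X_t,i)+\sigma_{k+1}w-u\big)\in[0,1],\]
where $w$ is the fresh answer. As $\sigma_{k+1}^2+\delta_{k+1}^2=\delta_k^2$, the conditional mean of $\xi_{t,i}$ given the past is $\mu_{t,i}=\delta_{k+1}\gamma_k(h_k(X_t,i)-u)$. Its conditional variance is at most $\mu_{t,i}$.

A term of (\ref{eq:regular}) that is not $k$-open has $|h_k-u|\ge n\delta_k/2$, so it is at most $\gamma(n/2)M2^n\le1/(20n)$. Since all subwindows are regular and $T_{k+1}\delta_{k+1}=n^5$, we get
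\[\Big|\frac1{rn^5}\sum\mu_{t,i}-\gamma(u)\Big|\le\frac k{10n}+\frac1{20n}.\]
In particular $\sum\mu_{t,i}\le rn^5/2$. If (\ref{eq:regular}) fails for the $(k+1)$-window and this $u$, then $|\sum(\xi_{t,i}-\mu_{t,i})|\ge rn^4/20$.

We now use Freedman's inequality \cite{Freedman}. For martingale differences bounded by $1$ in absolute value, the probability that their sum is at least $s$ in absolute value while their conditional variances add up to at most $v$ is at most $2e^{-s^2/(2(s+v))}$. Here this gives $2e^{-n^3/800}$. After a union bound over $u$, (d) contributes at most $e^{-n^2}\le p_k$.

\smallskip

Finally, $1+Q\le1/\beta$ and $2\ell(m+1)+4\ell^2Q+1\le n^{14}M^2$ by (\ref{eq:par}).
\end{proof}

Observe that $\ell/\beta=O(n^{20}M^2)$. Hence, if all the terms $e_k$ and $\rho_k$ in (\ref{eq:accident}) are at most $p_k$, then (\ref{eq:accident}) is at most
\begin{equation}\label{eq:simple}
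n^{21}M^2p_k.
\end{equation}
The same is true with expectations in place of pointwise bounds. For $j_0=M$ the condition follows from $\CH_k$, because $M-B\ge B$.

We can now carry out the induction. Let $\CE_k=\CH_0\cap\bigcap_{l=1}^k(\CG_l\cap\CH_l)$.

\begin{lemma}\label{lem:induction}
For $0\le k\le S$, the following statements hold.
\begin{itemize}
\item[(i)] $\Pb(\CE_k^c)\le2ke^{-n^2/10}$.
\item[(ii)] For every $j\ge0$, each of $\E[e_k(\omega,j);\CE_k]$, $\E[e_k(\omega',j);\CE_k]$ and $\E[\rho_k(\omega,\omega');\CE_k]$ is at most $p_k$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Starting step.} A $0$-walk is uniformly distributed at every time $t\ge n$. So window $B$ contains a given state with probability at most $T_02^{-n}\le p_0$.

Consider a $0$-fork from a uniform state, and condition on $J$ and on whether it splits. Write each walk as a string of bits, so that its state at time $t$ occupies positions $tr+1,\ldots,tr+n$. Every bit is uniform given all bits in earlier positions of both strings. Two nodes at different times therefore carry the same state with probability $2^{-n}$. Two nodes at the same time either contain the redrawn position and differ, or, since $r$ divides $n$, consist of independent bits.

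There are at most $n^{15}$ pairs of nodes, so the average of $\rho_0$ over $\Omega$ is at most $p_0$. If $r=n$, the argument does not use the randomness of the initial state. It also applies to two independent walks from an admissible pair. Hence $\CH_0$ holds, and so does (ii) for $k=0$.

\smallskip

{\bf Inductive step for (i).} Let $k<S$, condition on $\CF_k$ and assume $\CE_k$. Fix $z,y\in\Omega$ and consider an excursion from $z$ with $d=B$ and true answers. Say that it \emph{succeeds} if its first $B$ $(k+1)$-windows are good and, in addition, the fork fails or $(k+1)$-window $B$ of $X$ contains $y$. Let $\pi$ be the probability of success given $\CF_{k+1}$. Both quantities in (\ref{eq:H}), at level $k+1$, are at most $\pi$.

By a \emph{run} we mean an excursion that is generated node by node in order of time, with the following rule. If the number of $k$-open positions in a $k$-window of either walk exceeds $Q$, the run is \emph{stopped} before anything more is read. A run thus reads at most $2\ell Q$ states. Perform $n^2$ runs from $z$ with $d=B$, one after another. Together they read at most $m$ states.

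A node is \emph{stale} if its state has been read before, in the same run or an earlier one. An \emph{incident} is any of the following: a stale node, a stop, a $k$-window that is not good, a visit to $y$, or the event (d). A run is \emph{marked} if there is an odd $c<B$ such that
\begin{itemize}
\item $(k+1)$-window $c$ has no stale node and all its subwindows are good, and
\item an incident occurs after this window.
\end{itemize}
Whether a run is marked can be decided from $\CF_k$, the walks and the answers that were read.

We first bound the probability of a mark from below, with true answers. Condition on $\CF_{k+1}$ and on the earlier runs. By Lemma \ref{lem:regular}, a run is not stopped during good windows. Apply Lemma \ref{lem:escape} at the beginning of each of the $(k+1)$-windows $0,2,\ldots,B-2$, with $\CY$ the set of states read so far. If the risk of the current state exceeds $\beta$, the window is not good. So the probability that the first $B$ windows are good and every odd one among them has a stale node is at most $2^{-B/2}=2^{-n^2}$.

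Outside this event, a successful excursion gives a marked run. Indeed, a visit to $y$ is an incident, and a fork that fails produces a stop, a stale node, a $k$-window that is not good, or (d). Each run is therefore marked with conditional probability at least $\pi-2^{-n^2}$, and
\begin{equation}\label{eq:lower}
\Pb_{\mathrm{true}}(\mbox{all runs are marked}\mid\CF_{k+1})\ge\big(\pi-2^{-n^2}\big)_+^{n^2}.
\end{equation}

Next we bound the probability of a mark from above, with independent answers. Fix a run and an odd $c<B$. Condition on everything up to the arrival at the first state of $(k+1)$-window $c$. Let $\CY$ consist of $y$ and the states read so far. The rest of the run can be coupled with an excursion with fresh answers and $d=B-c\ge1$, so that the two agree until the run ends or has arrived at a stale node.

Suppose that the run is marked by means of $c$. Then the first $M$ $k$-windows of the coupled excursion are good. The first incident after them gives an accident with $j_0=M$: a stale node gives (b) or (c), a visit to $y$ gives (b), and a stop gives (a) by Lemma \ref{lem:regular}. By Lemma \ref{lem:accident}, (\ref{eq:simple}) and a union bound over the $n^2$ values of $c$, each run is marked with conditional probability at most $n^{23}M^2p_k=p_{k+1}/n$, whatever the earlier runs were.

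Combining this with (\ref{eq:lower}) and Lemma \ref{lem:compare}, we get
\[\E\Big[\big(\pi-2^{-n^2}\big)_+^{n^2};\ \CG_{k+1}\ \Big|\ \CF_k\Big]\le2\,(p_{k+1}/n)^{n^2}.\]
Since $2^{-n^2}\le p_{k+1}/2$, Markov's inequality shows that $\{\pi>p_{k+1}\}\cap\CG_{k+1}$ has conditional probability at most $2(2/n)^{n^2}$. A union bound over the $4^n$ pairs $(z,y)$ gives
\[\Pb(\CE_k\cap\CG_{k+1}\cap\CH_{k+1}^c)\le e^{-n^2/10}.\]
Adding $\Pb(\CG_{k+1}^c)$ proves (i) for $k+1$.

\smallskip

{\bf Inductive step for (ii).} For $j\ge B$, the bounds on $e_{k+1}$ follow from $\CH_{k+1}$. For $j<B$, perform a single run from $\omega$ with $d=j$, and define incidents as before but without a target $y$. Then $e_{k+1}(\omega,j)$ is at most the probability of an incident, given $\CF_{k+1}$ and $\omega$.

Use Lemma \ref{lem:compare} and the same coupling, now from time $0$. On $\CE_k$, they bound $\E[e_{k+1}(\omega,j);\CG_{k+1}\mid\CF_k,\omega]$ by twice the probability of an accident with $j_0=0$ and $\CY=\emptyset$. Take expectations in (\ref{eq:accident}) and use (ii) for $k$. By (\ref{eq:simple}),
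\[\E[e_{k+1}(\omega,j);\CE_{k+1}]\le2n^{21}M^2p_k\le p_{k+1}.\]
The same argument applies to $\omega'$. For $\rho_{k+1}(\omega,\omega')$, use a single run from $(\omega,\omega')$, in which a repetition produces a stale node or a stop.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The bound is trivial for $T>2^n$, so let $T\le2^n$ and let $S$ be as above. Condition on $\CF_S$, $\omega$ and $\omega'$. Run the $(S+1)$-walks $X$ and $X'$ from $\omega$ and $\omega'$ for three $S$-windows, reading $w_{S+1}$ at the $S$-open states and using the same stopping rule as before. With true answers these walks are orbits of the map $x\mapsto x\circ a(x,\cdot)$.

Suppose that two different nodes, at times $s,t\le T\le T_S$, carry the same state. By symmetry, let the node at time $s$ be on $X$. Since the walks follow the same deterministic map, the state $X_v$, for any $T_S\le v<2T_S$, is also carried by a different node at time $v+t-s<3T_S$. If $S$-window $1$ of $X$ is good, then one of these states is $S$-open, by Lemma \ref{lem:regular}. So a collision forces a stale node, a stop or an $S$-window that is not good.

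With fresh answers, $X$ and $X'$ are independent $S$-walks. By (\ref{eq:notgood}), one of these three events then occurs with probability at most
\[\rho_S(\omega,\omega')+\frac1\beta\sum_{j=0}^2\big(e_S(\omega,j)+e_S(\omega',j)\big).\]
By the coupling, the same bound holds with independent answers. Lemmas \ref{lem:q}(iii), \ref{lem:compare} and \ref{lem:induction} now give
\[\Pb(\CC_T)\le2\Big(1+\frac6\beta\Big)p_S+(2n+1)e^{-n^2/10}+n2^n\Phi(-n)\le n^{19}Mp_S.\]
Since $n^{24}M^2=M^{2+24/A}$ and $M^S\le MT$, we have $p_S\le n^{2A+39}T^{2+24/A}2^{-n}$. The theorem follows.
\end{proof}

\section{Deep sign networks}\label{sec:deep}

It remains to show that the hidden layers (\ref{eq:hidden}) make all pairs of states nearly orthogonal. For a fixed pair of inputs, the number of neurons at which they disagree is a Markov chain with binomial steps, in which a small fraction of disagreements grows to the order of its square root. This chain is analysed in \cite[Section 3]{JSZ}. Our layers are wide enough to follow it for all pairs at once.

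\begin{lemma}\label{lem:orth}
Let $n$ be sufficiently large, $\theta\le1/n$, $N\ge n^3\theta^{-2}$ and $3\log(1/\theta)\le D\le2^n$. Then the map $\varphi$ in (\ref{eq:hidden}) is $\theta$-orthogonal with probability at least $1-2^{-n}$.
\end{lemma}

\begin{proof}
Fix $x\ne y$ and let $c_l$ be the cosine of the angle between $x^{(l)}$ and $y^{(l)}$. Because of the appended coordinate, $|c_0|\le1-2/(n+1)$. Given layer $l-1$, the neurons of layer $l$ disagree independently, each with probability $\arccos(c_{l-1})/\pi$; see \cite[Lemma 3.1]{JSZ}. So $c_l$ is an average of $N$ independent signs with mean $(2/\pi)\arcsin c_{l-1}$. By Hoeffding's inequality,
\[|c_l|\le\frac2\pi\arcsin|c_{l-1}|+\frac\theta{10}\]
holds for all pairs and all layers, except with probability at most $2\cdot4^nDe^{-n^3/200}\le2^{-n}$.

Put $v_l=1-|c_l|$. Since $\arccos(1-v)\ge\sqrt{2v}$, we get $v_l\ge0.9\sqrt{v_{l-1}}-\theta/10\ge0.85\sqrt{v_{l-1}}$ whenever $v_{l-1}\ge1/n$. By induction, $v_l\ge1/n$ and $v_l\ge0.85^2\,n^{-2^{-l}}$ for all $l$. Thus $|c_l|\le1/2$ once $2^l\ge3\log n$.

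From then on $|c_l|\le\frac23|c_{l-1}|+\theta/10$, by the convexity of $\arcsin$ on $[0,1/2]$. After $\lceil2.5\log(1/\theta)\rceil$ further layers, and at all later ones, $|c_l|\le\theta/2+3\theta/10$. For large $n$, the two phases together take at most $3\log(1/\theta)$ layers.
\end{proof}

\begin{theorem}\label{th:deep}
For every $\epsilon>0$ there is a $C$ such that the following holds for all sufficiently large $n$. Let $r$ divide $n$, let $N\ge n^C$ and $C\log n\le D\le2^n$, and let $F$ be the network (\ref{eq:hidden})--(\ref{eq:map}) with independent standard normal weights. Then for every admissible pair and every $T\ge1$,
\[\Pb(\CC_T)\le n^C\,T^{2+\epsilon}\,2^{-n}.\]
\end{theorem}

\begin{proof}
Take an integer $A\ge\max(3,24/\epsilon)$, and put $\theta=n^{-2A-26}$ and $C=6A+78$. By Lemma \ref{lem:orth}, $\varphi$ is $\theta$-orthogonal except with probability $2^{-n}$. Condition on the hidden layers and apply Theorem \ref{th:main}.
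\end{proof}

\begin{corollary}
Let $0<\epsilon<1/2$. For the networks in Theorem \ref{th:deep} and sufficiently large $n$, the following statements hold.
\begin{itemize}
\item[(i)] With probability at least $1-2^{-\epsilon n}$, the orbits of an admissible pair neither close nor meet during the first $2^{(1/2-\epsilon)n}$ steps.
\item[(ii)] The expected number of states that lie on cycles of length at most $T$ is at most $n^CT^{2+\epsilon}$.
\item[(iii)] If $\omega$ is uniform, then the mutual information between $\omega$ and $F^T(\omega)$, given the weights, is at least $n-(2+\epsilon)\log_2T-C\log_2n$ bits.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from $(1/2-\epsilon)(2+\epsilon)\le1-3\epsilon/2$. For (ii), take the starting states uniform and note that $\CC_T$ occurs if $\omega$ lies on such a cycle.

For (iii), the mutual information equals the conditional entropy of $F^T(\omega)$ given the weights. For fixed weights, this entropy is at least $-\log_2\Pb(F^T(\omega)=F^T(\omega')\mid F)$. By Jensen's inequality, its average is at least $-\log_2\Pb(\CC_T)$.
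\end{proof}

\noindent{\bf Remark.} The result does not depend on infinite precision. Let $N$ and $D$ be polynomial in $n$. By a union bound, with probability tending to one, every neuron receives an input of absolute value at least $4^{-n}$ from every state. Rounding all weights to multiples of $8^{-n}$ then leaves $F$ unchanged.

\smallskip

\noindent{\bf Remark.} One hidden layer is enough if its activation is periodic. Take the random Fourier features \cite{RR}
\[\varphi(x)=N^{-1/2}\big(\cos\langle u_j,x\rangle,\ \sin\langle u_j,x\rangle\big)_{j\le N},\]
where the $u_j$ are independent $N(0,\log(1/\theta)I_n)$. For $x\ne y$, the inner product $\langle\varphi(x),\varphi(y)\rangle$ is an average of $N$ independent terms in $[-1,1]$ with mean in $[0,\theta^2]$. For $N\ge n^3\theta^{-2}$, Hoeffding's inequality gives the conclusion of Lemma \ref{lem:orth}, and hence that of Theorem \ref{th:deep}.

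\section{Open problems and research directions}\label{sec:open}

We have seen that the annealed lower bound on the length of an orbit is valid, up to an arbitrarily small loss in the exponent, for wide networks whose weights are drawn only once. Several questions remain.

\begin{itemize}
\item The main one is the network $F(x)=\sign(Wx)$ with a square Gaussian matrix $W$. Is its typical orbit even superpolynomially long? Our proof reads each row of the readout in more directions than the state has bits. A row of $W$ has only $n$ directions, so one would also have to show that near-ties do not concentrate on a few rows.

\item For the networks in Theorem \ref{th:deep}, does the orbit close within $2^{(1/2+\epsilon)n}$ steps, and is the period itself exponentially long? We expect that both are true, as they are for a random map.

\item The exponent $C$ that comes out of the proof is large. Is width $n^{1+\epsilon}$ enough for exponentially long orbits? Is one hidden layer of sign neurons enough?

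\item Controlling $T$ steps uses about $\log T$ digits of each readout weight. What happens if the weights are random signs? The choice of levels in Section \ref{sec:levels} has no obvious counterpart in that case.
\end{itemize}

\end{document}
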